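# How Many Equivalence Classes Can Single-Dimensional K-Anonymity Guarantee?

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-dimensional partitioning anonymizes a table by dividing each ordered attribute into intervals. LeFevre, DeWitt and Ramakrishnan showed that a poor choice of intervals can produce very large equivalence classes. This paper asks how poor the *best* choice can be.

Fix $k\ge2$ and the number $d\ge2$ of attributes. For tables with at least $n$ distinct tuples, we prove that the number of equivalence classes that can be guaranteed is
$$n^{1/d}(\log n)^{(d-1)/2},$$
up to powers of $\log\log n$. Cutting just one attribute already gives $\Omega(n^{1/d})$ classes, while multidimensional partitioning gives $\Omega(n)$ on tables without duplicates. A gap of $n^{1-1/d}$, up to logarithms, occurs even for tables that fill 99% of their domain.

## 1. Introduction

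A published table is k-anonymous if every tuple shares its quasi-identifier values with at least $k-1$ others [12]. One way to achieve this is to replace each attribute by a set of intervals [1, 7], which lays a grid over the data. LeFevre, DeWitt and Ramakrishnan [9] proposed replacing the grid with a multidimensional partitioning, and they gave two kinds of evidence against grids.

The first is a theorem about *minimal* single-dimensional partitionings, those to which no cut can be added. Such a partitioning can have a class of linear size. The second is experimental and concerns *optimal* single-dimensional partitionings. These often lost to the greedy Mondrian algorithm, and they tended to "linearize" the data by spending their cuts on one attribute.

The theorem does not apply to the partitionings used in the experiments. This raises a question: *how many equivalence classes can an optimal single-dimensional partitioning always produce, and how much does it gain by cutting more than one attribute?* For fixed $d,k\ge2$, we give the following worst-case answers.

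- Some tables with $n$ distinct tuples admit only about $n^{1/d}(\log n)^{(d-1)/2}$ classes, and every such table admits about this many. Here "about" hides powers of $\log\log n$.
- For tables that fill a fixed fraction, less than one, of a domain with $N=2^r-1$ values per attribute, the guarantee is about $N\log^{d-1}N$ classes.
- In our dense examples, the number of classes is at most the *sum* of the numbers of intervals on the attributes, times a polylogarithmic factor. Suppressing $s$ tuples adds only $O(s\log^dN)$ to these bounds.

### 1.1. Basic Definitions

A table is a multiset $P$ of points in a product of $d$ totally ordered domains, one for each quasi-identifier attribute. We write $[N]=\{1,\dots,N\}$, and $\log$ is base 2. Implied constants may depend on $d$, $k$ and the stated densities.

**Single-Dimensional Partitioning** Each domain is divided into intervals. A *region* is a product of $d$ intervals, one from each attribute. The word "partitioning" refers to this model unless we say otherwise.

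**K-Anonymous Partitioning** Every region contains either no points or at least $k$ points. The non-empty regions are the *equivalence classes*.

**Complete Partitioning** Every region contains at least $k$ points. These are the partitionings reachable by the allowable single-dimensional cuts of [9].

Our upper bounds hold for all k-anonymous partitionings, and our lower bounds construct complete ones. The results therefore hold whether or not empty regions are permitted.

### 1.2. Choice of Quality Metric

Two general-purpose metrics are used in [9]. The discernability metric $C_{DM}$ is the sum of the squared class sizes. The metric $C_{AVG}$ is the average class size divided by $k$. One outlier is enough to make $C_{DM}$ quadratic.

**Proposition 1** *Let $P$ consist of $(t,t)$ and the points $(i,0)$ and $(0,i)$ for $i\in[t]$. For $k\ge2$, every k-anonymous partitioning of $P$ has a class with at least $t$ points.*

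**Proof** By symmetry, suppose $(t,t)$ shares a region with some $(i,0)$. Then one interval of the second attribute contains $0,\dots,t$, so all points $(0,j)$ share a region. □

This table still admits about $t/k$ classes. A bad table for $C_{AVG}$ must prevent fine grids everywhere, at every scale and aspect ratio. We therefore study the number of classes.

### 1.3. Paper Overview

Section 2 constructs dense tables that admit few classes. Section 3 thins these tables to obtain the correct power of $\log n$. Section 4 proves the matching lower bounds, and Section 5 translates the results into bounds on $C_{AVG}$. Sections 6 and 7 cover related and future work.

## 2. Dense Tables with Few Equivalence Classes

### 2.1. Tree Representation

Let $N=2^r-1$, and arrange $[N]$ as a perfect binary search tree. Leaves have height 0 and the root has height $r-1$. Every subtree is an interval, and fewer than $2^{r-h}$ values have height at least $h$.

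For points of $[N]^d$, write $a\succeq x$ if each $a_i$ is equal to $x_i$ or is an ancestor of it. Write $a\succ x$ if also $a\ne x$. A set is *upward closed* if, together with each point $x$, it contains every $a\succeq x$.

**Top and Apex** The *top* of an interval is the lowest common ancestor of its endpoints. It belongs to the interval, and its subtree contains the interval. The *apex* of a region is the tuple of tops of its $d$ intervals.

The apex $a$ lies in its region, and $a\succeq x$ for every $x$ in the region. If $A_i$ is the set of tops on attribute $i$, then the set of apexes is $A_1\times\dots\times A_d$.

**Pruned Table** Start with an upward closed set $U\subseteq[N]^d$. Mark each point $a\in[N]^d$ independently with some probability $q_a$. The pruned table is
$$P=\{x\in U:\text{ no } a\succ x \text{ is marked}\}.$$

Thus a mark removes everything strictly below it, but does not remove the marked point (Figure 1).

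```
7 | . o o o . * .
6 | * o o o o o o
5 | . o o o o o o
4 | o o o o o o o
3 | . . . o o o o
2 | . * . o o o o
1 | . . . o o o o
    1 2 3 4 5 6 7
```

*Figure 1. A pruned table, with marked points (stars) and removed points (dots)*

**Lemma 1** *In any partitioning of a pruned table $P$, a region is non-empty if and only if its apex is in $P$. If the apex is in $P$ and is marked, the region contains exactly one point.*

**Proof** The set $P$ is upward closed, which gives the first statement. All other points of the region lie strictly below the apex, which gives the second. □

So the classes of a k-anonymous partitioning correspond to its apexes in $P$, and none of these is marked. The next lemma shows that marks are hard to avoid. For a set $Y$, let $\mu(Y)$ be the number of marked points in $P\cap Y$.

**Lemma 2** *Let $Y$ be a fixed set with $q_a\ge q>0$ for all $a\in Y$. Then*
$$\mathbb E\exp\Big(\frac q2|P\cap Y|-\mu(Y)\Big)\le1. \tag{1}$$
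*Given a fixed family of at most $e^H$ such sets, with probability at least $1-e^{-H}$ every member satisfies*
$$|P\cap Y|\le\frac2q\big(\mu(Y)+2H\big). \tag{2}$$

**Proof** Reveal the marks in an order where $a$ precedes $x$ whenever $a\succ x$. When we reach a point $a$, we know whether it is in $P$ before we see its mark. If $a\in P\cap Y$, it contributes to (1) a factor with conditional mean
$$e^{q/2}\big(1-q_a(1-1/e)\big)\le e^{q/2}(1-q/2)\le1.$$
Other points contribute a factor of 1. This proves (1). By Markov's inequality, each set violates (2) with probability at most $e^{-2H}$. □

### 2.2. Bound for Dense Tables

**Theorem 1** *Fix $d\ge2$ and $0<\varepsilon<1$. For every $N=2^r-1\ge3$, there is a set $P\subseteq[N]^d$ of at least $(1-\varepsilon)N^d$ points with the following property. If a partitioning has $I$ intervals in total, and $s$ of its regions contain exactly one point, then its number of non-empty regions is*
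$$O\big(\min\{N\log^{d-1}N,\ I\log^{d+1}N\}+s\log^dN\big).$$

**Proof** Take $U=[N]^d$. The *level* of a point is the smallest height among its coordinates. Mark points of level $h$ with probability
$$q_h=\frac{\varepsilon}{20d}\big(2^{-h/2}r^{1-d}+r^{-d}\big).$$

At most $r^d$ points lie above a given point, and at most $dr^{d-1}$ of them have level $h$. Since $\sum_h2^{-h/2}<4$, the given point is removed with probability at most $\varepsilon/4$. Hence $|P|\ge(1-\varepsilon)N^d$ with probability at least $3/4$.

Let $Y_h$ be the set of apexes of level $h$ in a partitioning. It is determined by the tops of height at least $h$, so there are at most $2^{d2^{r-h}}$ possibilities for it. Apply (2) for each $h$, with $H=d2^{r-h}$. The failure probabilities sum to less than $1/10$. Lemma 1 gives $\sum_h\mu(Y_h)\le s$, so the number of non-empty regions is at most
$$\sum_h\frac2{q_h}\big(\mu(Y_h)+2d\,2^{r-h}\big)=O(sr^d+Nr^{d-1}).$$

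Next, partitionings with $I$ intervals have at most $(dN)^I$ different apex sets. Apply (2) for each $I\ge d$, with $H=I\ln(dN)$ and $q=\varepsilon r^{-d}/(20d)$. These failure probabilities also sum to less than $1/10$, and the resulting bound is $O(sr^d+Ir^{d+1})$.

All three conclusions hold together with positive probability. □

A k-anonymous partitioning has $s=0$. A partitioning that becomes k-anonymous after suppressing $s$ tuples, as permitted in [1], has at most $s$ one-point regions. The theorem therefore covers suppression as well.

## 3. Sparser Tables with Fewer Equivalence Classes

In terms of $n=|P|$, Theorem 1 gives $O(n^{1/d}\log^{d-1}n)$ classes. We now halve the exponent of the logarithm. We make each pair of attributes agree on a label with about $\log N$ possible values. This costs a factor of about $(\log N)^{\binom d2}$ in the number of points, but it reduces the number of classes almost to $N$.

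**Theorem 2** *Fix $d\ge2$. For all large $n$, there is a set of at least $n$ points in $d$ dimensions for which every k-anonymous partitioning, for any $k\ge2$, has*
$$O\big(n^{1/d}(\log n)^{(d-1)/2}(\log\log n)^{2d+1}\big)$$
*equivalence classes.*

**Proof** We first define the table, then bound the number of values that can occur in its apexes, and finally count the apexes.

*The table.* Let $N=2^r-1$ with $r$ large, and let $\rho$ be the power of two in $[r,2r)$. Put
$$M=\rho^{d-1},\qquad J=d\log M,\qquad \gamma=\big(2^{d+3}dJ^d\big)^{-1}.$$

We classify values in two ways.

- Values in the top $\log M$ levels of the tree are *coarse*, and the rest are *fine*. The fine values form $M$ subtrees, called *blocks*.
- Values of height less than $J$ are *low*, and the rest are *high*. There are fewer than $2^{r-J}$ high values. The low values form $2^{r-J}$ subtrees, called *twigs*.

For large $r$, every twig lies in a block, and all blocks contain equally many twigs.

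On attribute $i$, label the blocks bijectively by the vectors $(c_{ij})_{j\ne i}\in[\rho]^{d-1}$. A block on attribute $i$ and a block on attribute $j$ are *compatible* if $c_{ij}=c_{ji}$. Let $U$ be the set of points whose fine coordinates lie in pairwise compatible blocks. An ancestor of a fine value is either coarse or in the same block, so $U$ is upward closed. Counting the points with all coordinates fine gives
$$|U|\ge(N-M+1)^d\rho^{-\binom d2}.$$

The *type* of a point is the set $S$ of attributes on which it is fine. A point is *low* if it has a low coordinate, and *high* otherwise. Mark a point of type $S$ with probability
$$q_a=\begin{cases}\gamma\rho^{1-|S|}&\text{if it is low,}\\ \gamma\rho^{-d}&\text{if it is high and }|S|\ge2,\\0&\text{otherwise.}\end{cases}$$

Above a given point there are at most $dJ^dr^{|S|-1}$ low points of type $S$, and at most $r^d$ high points. Their marking probabilities sum to at most $\gamma(2^ddJ^d+1)\le1/4$. Thus the pruned table satisfies $|P|\ge|U|/2$ with probability at least $1/2$.

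*Values that occur in apexes.* For non-empty $S$, set $K_S=2^{r+d+1}\rho^{1-|S|}/\gamma$. We claim that the following holds with probability $1-o(1)$.

> (∗) For every k-anonymous partitioning, every $S$ and every $i\in S$, at most $K_S$ low values occur as the $i$-th coordinate of an apex in $P$ of type $S$.

Call a block *used* if it contains a top. The *outline* of a partitioning records, for each attribute $j$, the used blocks and the set $B_j$ of coarse tops. There are at most $4^{dM}$ outlines. The root is always in $B_j$, so we may *attach* each used block to its lowest ancestor in $B_j$.

At most two blocks are attached to any $v\in B_j$. Otherwise two of them lie below the same child of $v$. Let $y<y'$ be tops in these two blocks. Their lowest common ancestor $w$ is coarse and lies strictly below $v$. The intervals of $y$ and $y'$ stay inside their blocks, so the interval containing $w$ lies strictly between $y$ and $y'$. That interval is therefore inside the subtree of $w$, and its top is $w$. This contradicts the choice of $v$ as the lowest ancestor in $B_j$.

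Now fix $S$, $i\in S$ and the outline of some partitioning. Let $B=\prod_{j\ne i}B_j$. For a low value $x$ on attribute $i$ and $v\in B$, write $(x,v)$ for the corresponding point. It belongs to $U$ and is marked with probability $\gamma$. Call $x$ *clean* if none of the points $(x,v)\in P$ with $v\in B$ is marked. For a twig $\tau$ on attribute $i$, define
$$X_\tau(v)=\big|\{x\in\tau: x\text{ is clean and }(x,v)\in P\}\big|.$$

A point above $(x,v)$ either has its $i$-th coordinate in the twig of $x$, or is a high point with at most one fine coordinate. Points of the second kind are never marked. Hence the vectors $(X_\tau(v))_{v\in B}$ are independent and identically distributed over the twigs.

Apply (1) to $Y=\{x\}\times B$ and use $z\le e^z$. This gives $\mathbb E\big[|P\cap Y|\,\mathbf 1_{x\text{ clean}}\big]\le2/\gamma$. Summing over $x\in\tau$,
$$\sum_{v\in B}\mathbb E X_\tau(v)\le2^{J+1}/\gamma.$$

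Say that $\tau$ *fits* $v$ if, for every $j\in S\setminus\{i\}$, the block of $\tau$ is compatible with some block attached to $v_j$. This restricts each of $|S|-1$ entries of the label to at most two values. So for each $v$, at most a fraction $(2/\rho)^{|S|-1}$ of the twigs fit $v$. Let
$$Z=\sum_\tau\min\Big\{2^J,\sum_{v:\ \tau\text{ fits }v}X_\tau(v)\Big\}.$$
Since $\mathbb EX_\tau(v)$ does not depend on $\tau$,
$$\mathbb EZ\le2^{r-J}(2/\rho)^{|S|-1}\,2^{J+1}/\gamma\le K_S/2.$$
The $2^{r-J}$ terms of $Z$ are independent and lie in $[0,2^J]$. By Hoeffding's inequality,
$$\Pr[Z>K_S]\le\exp\big(-K_S^2/2^{r+J+1}\big)\le\exp\big(-N/r^{O(1)}\big).$$
There are only $\exp(r^{O(1)})$ choices of $S$, $i$ and outline. With probability $1-o(1)$, we therefore have $Z\le K_S$ for all of them.

To deduce (∗), take a k-anonymous partitioning and an apex $a\in P$ of type $S$ with $x=a_i$ low. All points $(x,v)$ with $v\in B$ are apexes, so $x$ is clean by Lemma 1. Replace each other fine coordinate of $a$ by the coarse top to which its block is attached. The result is a point $(x,v)\succeq a$, which is in $P$. Since $a\in U$, the twig of $x$ fits $v$. A twig has fewer than $2^J$ values, so the number of such $x$ is at most $Z$. This proves (∗).

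*Counting apexes.* Consider a k-anonymous partitioning. Its apexes in $P$ are unmarked, and they fall into three groups.

1. **High apexes with $|S|\le1$.** The whole domain has at most $d\,2^{r-J}M^{d-1}=O(N)$ such points.

2. **High apexes with $|S|\ge2$.** These are determined by the high tops. Applying (2) with $H=d2^{r-J}$ bounds the number in $P$ by $O(2^{r-J}\rho^d/\gamma)$. This is $O(N/\gamma)$, because $2^J\ge\rho^d$.

3. **Low apexes of a given type $S$.** Let $A_i'$ be the set of $i$-th coordinates of those that are in $P$. By (∗), $|A'_i|\le K_S+2^{r-J}\le2K_S$. Let $Y$ be the set of low points of type $S$ in $\prod_iA_i'$. All points of $Y$ are apexes, so $\mu(Y)=0$. Since $N/K_S\le\rho^{d-1}$, there are $\exp(O(K_S\log\rho))$ ways to choose $d$ subsets of $[N]$ of size at most $2K_S$. Applying (2) to the fixed family of sets $Y$ arising from all these choices gives
$$|P\cap Y|=O\Big(\frac{K_S\log\rho}{\gamma\rho^{1-|S|}}\Big)=O\Big(\frac{N\log\rho}{\gamma^2}\Big).$$

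We have used (2) a bounded number of times, each time with $H\to\infty$. So for large $r$, some outcome has $\Omega(N^dr^{-\binom d2})$ points and admits only $O(N(\log r)^{2d+1})$ classes. Choose the least $r$ for which this guaranteed size is at least $n$. Then $N=O(n^{1/d}(\log n)^{(d-1)/2})$, and the theorem follows. □

## 4. Finding Many Equivalence Classes

Among $n$ distinct points, some attribute takes at least $n^{1/d}$ values. Cutting that attribute alone gives at least $\lfloor n^{1/d}/k\rfloor$ classes. To do better, we look for one small grid that is completely occupied in many parallel slices of the table.

### 4.1. Full Windows

Let $b\ge2$ and $D=\{0,\dots,b^R-1\}$. Write each value with $R$ digits in base $b$, most significant first.

**Window** For $x\in D^t$ and $\sigma\in[R]^t$, the *window* $W(x,\sigma)$ consists of the points whose $i$-th coordinate has the same first $\sigma_i-1$ digits as $x_i$, for every $i$. The next digit of each coordinate divides the window into $b^t$ *panes*. The window is *full* for a set $E$ if every pane meets $E$.

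We use Burkholder's inequality [4]. If $p\ge2$ and $\Delta_1,\dots,\Delta_R$ are martingale differences with values in a Hilbert space, then
$$\Big\|\sum_j\Delta_j\Big\|_p\le(p-1)\Big\|\Big(\sum_j|\Delta_j|^2\Big)^{1/2}\Big\|_p.$$

**Lemma 3** *Let $p\ge2$ and $R\ge200\cdot4^tp^2b$. Suppose $E\subseteq D^t$ has density at least $e^{-p}$. For independent, uniformly random $x\in E$ and $\sigma\in[R]^t$, the window $W(x,\sigma)$ is full for $E$ with probability at least $1/2$.*

**Proof** Designate one pane in every window, choosing a pane disjoint from $E$ if the window is not full. All norms below are taken with $x$ uniform in the whole of $D^t$.

Let $u_{\sigma,i}=b$ if digit number $\sigma_i$ of $x_i$ agrees with the designated pane of $W(x,\sigma)$. Otherwise let $u_{\sigma,i}=0$. Put $\xi_{\sigma,i}=u_{\sigma,i}-1$.

For $S\subseteq[t]$, let $\operatorname{avg}_S$ denote the average over the entries $(\sigma_i)_{i\in S}$, with the other entries fixed. Define
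$$V=\max\Big\|\operatorname{avg}_S\prod_{i\in S}u_{\sigma,i}\Big\|_p,$$
where the maximum is over all $S$ and all values of the fixed entries. Taking $S=\emptyset$ shows that $V\ge1$.

Let $S\ne\emptyset$, and let $c_\sigma\in[0,1]$ depend only on the window $W(x,\sigma)$. Put $\Delta_\sigma=c_\sigma\prod_{i\in S}\xi_{\sigma,i}$. For each $i\in S$, this variable depends on $x_i$ only through its first $\sigma_i$ digits. It has mean zero given the first $\sigma_i-1$ of those digits and all other coordinates of $x$. So it is a martingale difference in each index $\sigma_i$ separately.

Apply Burkholder's inequality once for each $i\in S$, treating the indices already handled as coordinates of a Euclidean vector. With sums running over $(\sigma_i)_{i\in S}$, we get
$$\Big\|\sum\Delta_\sigma\Big\|_p\le p^{|S|}\Big\|\sum\Delta_\sigma^2\Big\|_{p/2}^{1/2}.$$
Now $\xi_{\sigma,i}^2\le b(u_{\sigma,i}+1)$. Expanding the product over $S$ and using the triangle inequality gives $\|\sum\Delta_\sigma^2\|_{p/2}\le(2Rb)^{|S|}V$. Therefore
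$$\Big\|\operatorname{avg}_S\ c_\sigma\prod_{i\in S}\xi_{\sigma,i}\Big\|_p\le\Big(\frac{2p^2b}{R}\Big)^{|S|/2}\sqrt V\le\frac{\sqrt V}{10\cdot2^t}. \tag{3}$$
This bound is preserved by averaging over further entries of $\sigma$.

First take $c_\sigma=1$. Expanding $\prod u_{\sigma,i}=\prod(1+\xi_{\sigma,i})$ in the definition of $V$ and applying (3) gives $V\le1+\sqrt V/10$. Hence $V\le10/9$.

Next let $c_\sigma$ be the indicator that $W(x,\sigma)$ is not full, and put
$$G(x)=\operatorname{avg}_{[t]}\ c_\sigma\Big(1-\prod_{i=1}^tu_{\sigma,i}\Big).$$
The same expansion gives $\|G\|_p\le\sqrt V/10\le1/9$.

A point of $E$ never lies in the designated pane of a window that is not full. So for $x\in E$, the value $G(x)$ is exactly the fraction of $\sigma$ for which $W(x,\sigma)$ is not full. By Hölder's inequality,
$$\mathbb E[G\mid x\in E]\le\Pr[x\in E]^{-1/p}\,\|G\|_p\le e/9<1/2.\qquad\square$$

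**Lemma 4** *Let $p,b,R,t$ be as in Lemma 3, and suppose $e^{-p}|D|\ge2k$. Let $Q\subseteq D^{t+1}$ have density at least $2e^{-p}$, and let $Q'$ be the set obtained by projecting $Q$ onto its first $t$ attributes. Then $Q$ has a complete partitioning with at least $b^t|Q|/(8k|Q'|)$ regions.*

**Proof** Divide $Q$ into slices according to the value $z$ of the last attribute. Slices of density less than $e^{-p}$ contain at most half of $Q$. Apply Lemma 3 to each remaining slice, and average over $\sigma$. For some $\sigma$, there are at least $|Q|/4$ points $(x,z)\in Q$ such that $W(x,\sigma)$ is full for slice $z$.

Some $x\in Q'$ accounts for $f\ge|Q|/(4|Q'|)$ of these points, and $f\ge e^{-p}|D|/2\ge k$. The single window $W(x,\sigma)$ is thus full for $f$ different slices.

Cut each of the first $t$ attributes at the $b-1$ boundaries between the panes of this window. Cut the last attribute into $\lfloor f/k\rfloor\ge f/(2k)$ intervals, each containing at least $k$ of the $f$ slices. Every region then contains at least $k$ points. □

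### 4.2. Bounds on the Number of Classes

**Theorem 3** *Fix $d,k\ge2$. For all large $n$, every table with at least $n$ distinct points has a complete partitioning with*
$$\Omega\big(n^{1/d}(\log n)^{(d-1)/2}/(\log\log n)^{2d-2}\big)$$
*regions. For fixed $\delta>0$ and large $N$, every table with at least $\delta N^d$ distinct points in $[N]^d$ has one with*
$$\Omega\big(N(\log N)^{d-1}/(\log\log N)^{4d-4}\big)$$
*regions.*

**Proof** Adding points preserves completeness, so assume that $P$ is a set of exactly $n$ points. Let $g$ be the largest number of regions in a complete partitioning of $P$. If some attribute takes more than $n^{1/d}\log^dn$ values, cutting that attribute alone proves the first bound. Assume that none does.

Let $b=\lfloor\log n/(\log\log n)^4\rfloor$, and let $R$ be least with $b^R\ge n^{1/d}\log^dn$. Replacing values by their ranks places $P$ in $D^d$ with density at least $(\log n)^{-d(d+1)}$. This is at least $2e^{-p}$ for some $p=\Theta(\log\log n)$. Since $R/b=\Omega((\log\log n)^3)$, the numerical conditions of Lemma 4 hold for all $1\le t<d$ when $n$ is large.

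Let $P_t$ be the set obtained by projecting $P$ onto its first $t$ attributes. Its density is at least that of $P$. A complete partitioning of $P_t$ gives one of $P$, by leaving the other attributes uncut. Cutting only the first attribute shows that $|P_1|\le2kg$. Lemma 4 shows that
$$\frac{|P_{t+1}|}{|P_t|}\le\frac{8kg}{b^t}\qquad(1\le t<d). \tag{4}$$
Multiplying these inequalities gives $n\le(8kg)^db^{-d(d-1)/2}$. Thus $g\ge n^{1/d}b^{(d-1)/2}/(8k)$, which is the first bound.

For the second, take $n=\lceil\delta N^d\rceil$. Each attribute takes at most $N\le n^{1/d}\log^dn$ values, so (4) applies. Use it with $t=d-1$ and $|P_d|/|P_{d-1}|\ge\delta N$. □

## 5. Bounds on Quality

Fix $d,k\ge2$, and consider tables of $n$ tuples without duplicates. By Theorem 2 of [9], a minimal strict multidimensional partitioning has classes of size at most $2d(k-1)+1$. It therefore has $C_{AVG}<2d$.

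For the optimal single-dimensional partitioning, our Theorem 3 gives
$$C_{AVG}\le\frac{n^{1-1/d}}{(\log n)^{(d-1)/2}}\,(\log\log n)^{O(1)}$$
on every sufficiently large table. Our Theorem 2 gives arbitrarily large tables on which
$$C_{AVG}\ge\frac{n^{1-1/d}}{(\log n)^{(d-1)/2}}\,(\log\log n)^{-O(1)}.$$
This determines the largest possible ratio between the two models, up to powers of $\log\log n$.

The loss on these tables affects almost every tuple. In any partitioning with $g$ classes, at least 99% of the tuples lie in classes of size at least $n/(100g)$.

## 6. Related Work

Single-dimensional partitioning was studied by Iyengar [7] and by Bayardo and Agrawal [1], who gave an exact search algorithm. The comparison with multidimensional partitioning is due to LeFevre et al. [9]. We know of no earlier result on how many classes an optimal k-anonymous grid can guarantee. Work on grid partitions of arrays [11], tilings with a minimum tile weight [2], and geometric generalization [5] mainly concerns approximation algorithms and hardness.

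The closest mathematical work concerns grids with no empty region, which underlie the Marcus–Tardos theorem [10]. Fox [6] deleted random dyadic rectangles to obtain dense matrices with no large square grid of this kind. For $d=2$ and complete partitionings, his result already gives an upper bound of $N$ times a power of $\log N$.

Our construction takes from Fox both the random dyadic deletion and the passage from intervals to enclosing dyadic intervals. Deletion alone does not handle k-anonymity, which permits empty regions. We instead retain the apex of each deleted box, so that any non-empty region is at risk of containing exactly one point. The height-dependent marking and the compatibility labels then give the sharp logarithmic exponents.

For $t=1$, Lemma 3 is a discrete form of the principle that a set with holes at many scales is small; see Koskela and Rohde [8]. Iterating a Hilbert-space square function inequality over several coordinates is a standard technique, used in discrepancy theory by Bilyk and Lacey [3], among others.

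## 7. Conclusion and Future Work

For fixed $d,k\ge2$, optimal single-dimensional partitioning guarantees $n^{1/d}(\log n)^{(d-1)/2}$ equivalence classes on $n$ distinct tuples, up to powers of $\log\log n$. Using all $d$ attributes thus improves on the worst-case guarantee for one attribute by an unbounded, but only polylogarithmic, factor.

We have not determined the powers of $\log\log n$, or the correct dependence on $k$ when $k$ grows with $n$. Our upper bounds also rely on the given order of each attribute. It would be interesting to know how many classes can be guaranteed when the publisher may group an attribute's values into arbitrary sets.
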